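# The Local Rate of Douglas-Rachford on Random Conic Programs: from the Orthant to Every Convex Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Douglas-Rachford splitting/ADMM (DRS) drives several large-scale conic solvers. Faust and Fawzi proved that on a random linear program with $n$ variables and $m$ constraints, its local contraction factor $r$ has $1-r^2$ of order $1/(m(n-m))$. They left other cones open. We determine the order of $1-r^2$ in the same random model for **every closed convex cone**, with constants independent of the cone and the dimensions. The answer is an explicit function of the Jacobian of the projection onto the cone at the solution. For semidefinite programs with $m$ and $n-m$ proportional to $n$, it is of order $1/n$, against $1/n^2$ for linear programs. We also show that, with a balanced step size, these two orders are the extremes over all cones.

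## 1. Introduction

Given a closed convex cone $\mathcal K\subseteq\mathbb R^n$, a *conic program* is a problem of the form

$$\text{minimise}\quad\langle c,x\rangle\quad\text{s.t.}\quad Ax=A\bar x,\quad x\in\mathcal K,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. Its dual maximises $\langle A\bar x,y\rangle$ subject to $A^\top y-c\in\mathcal K^\circ$, the polar cone. The orthant $\mathbb R^n_+$ gives linear programs (LPs). The cone $\mathbf S^\ell_+$ of positive semidefinite matrices, with the trace inner product, gives semidefinite programs (SDPs).

Let $L=\ker A$, and write $P=\Pi_L$ and $Q=\Pi_{L^\perp}$ for the Euclidean projections. Applied to (1), DRS (Lions & Mercier, 1979) is the iteration

$$z^{k+1}=T(z^k),\qquad T(z)=P\,\Pi_{\mathcal K}(z)+Q\,\Pi_{\mathcal K^\circ}(z)+Q\bar x-Pc.\tag{2}$$

The fixed points of $T$ are the differences $x^*-s^*$ of a primal solution and a complementary dual slack. Changing the step size amounts to multiplying $c$ by a positive scalar.

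When $T$ is differentiable at a fixed point $z^*$, with Jacobian $M$, two numbers describe the final phase of the iteration. The first is the *local contraction factor*

$$r=\limsup_{z\to z^*}\frac{\|T(z)-z^*\|}{\|z-z^*\|}=\|M\|.$$

The second is the spectral radius $\rho\le r$ of $M$. If $\rho<1$, it is the supremum of $\limsup_k\|z^k-z^*\|^{1/k}$ over initial points (Ortega & Rheinboldt, 1970, 10.1.4).

For LPs with unique solutions $r=\rho$. For random LPs, conditional on solvability, Faust & Fawzi (2022, Theorem 1.1) proved

$$\mathbb P\left(\frac{\delta^2}{m(n-m)}\le1-r^2\le\frac{2\log(1/\delta)}{m(n-m)}\right)\ge1-2\delta.\tag{3}$$

Their proof uses the sign symmetries of the coordinates and an expression for $r$ as the cosine of an angle between subspaces. Neither is available for a general cone. They proposed other cones, notably $\mathbf S^\ell_+$, for further study.

### 1.1. Contributions

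We keep their random model. The entries of $A$ are i.i.d. $\mathcal N(0,1)$. The vectors $c,\bar x$ are spherically symmetric, almost surely nonzero, and independent of each other and of $A$. Let $E$ be the event that $T$ has a fixed point. Its probability is the $m$-th intrinsic volume $v_m$ of $\mathcal K$ (Amelunxen & Bürgisser, 2015), which we assume is positive.

Write $e_j(D)$ for the $j$-th elementary symmetric polynomial of the eigenvalues of a matrix $D$.

**Theorem 1.1.** *Let $\mathcal K$ be any closed convex cone. Almost surely on $E$, the fixed point $z^*$ is unique, $\Pi_{\mathcal K}$ has a Jacobian $D$ at $z^*$, and $r<1$. For every $z^0$ and $r'>r$, we have $\|z^{k+1}-z^*\|\le r'\|z^k-z^*\|$ for all large $k$. Set*

$$\kappa=\max\left\{(n-m)\frac{e_{m-1}(D)}{e_m(D)},\ \ m\,\frac{e_{n-m-1}(I-D)}{e_{n-m}(I-D)}\right\}.$$

*There is an absolute constant $C$ such that, for every $\delta\in(0,\frac12)$,*

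$$\mathbb P\left(\frac{\delta^C}{\kappa}\le1-r^2\le\frac{\delta^{-C}}{\kappa}\ \middle|\ E\right)\ge1-\delta.\tag{4}$$

*If $\mathcal K$ is polyhedral, then $\kappa=m(n-m)$, $r=\rho$, and one may take $r'=r$. In this case the conditional law of $r$ does not depend on $\mathcal K$, so (3) holds.*

From now on, probabilities concerning $z^*$ are conditional on $E$. For nonnegative random variables we write $X\lesssim Y$ if

$$\mathbb P(X>RY)\le CR^{-1/C}\quad\text{for all }R\ge1,$$

with $C$ absolute. We write $X\approx Y$ if also $Y\lesssim X$. Thus (4) is equivalent to $1-r^2\approx1/\kappa$.

The next result bounds both rates without reference to the solution. Define

$$\gamma=\frac{\|c\|}{\|\bar x\|}\sqrt{\frac m{n-m}},\qquad\omega=\max\left\{1,\ \frac{\gamma\,v_{m-1}}{v_m},\ \frac{v_{m+1}}{\gamma\,v_m}\right\}.$$

**Theorem 1.2.** *For every closed convex cone,*

$$\frac1{\omega\,m(n-m)}\lesssim1-r\le1-\rho\lesssim\frac{\omega\,n}{m(n-m)}.$$

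*Some step size, depending only on $\mathcal K$, $m$ and $\|c\|/\|\bar x\|$, gives $\omega=1$.*

LPs attain the lower bound. SDPs attain the upper bound, and mixed programs give the orders of $1-r$ in between.

**Theorem 1.3.** *Let $\mathcal K=\mathbb R_+^{n-n_0}\times\mathbf S^\ell_+$, where $\ell\ge1$ and $n_0=\ell(\ell+1)/2$. Suppose that $\alpha n\le m\le(1-\alpha)n$ with $\alpha>0$, and that $c,\bar x$ are either both standard Gaussian or both of unit length. With constants depending only on $\alpha$,*

$$1-r\approx\ell^2/n^2.$$

*For a pure SDP ($n=n_0$), we have $1-r\approx1-\rho\approx1/n$.*

So when $m$ is about $n/2$, each further digit eventually costs order $n^2$ iterations for a random LP. It costs order $n$ for a random SDP with the same number of scalar variables.

The main step of the proof is an exact description of the law of $L$ given $z^*$. Once the two directions $x^*,s^*$ are split off, there remain three scalars whose law is the same for all cones, and a subspace whose density is a determinant. We estimate the compression of $D$ to that subspace by integration by parts, with no assumption on the spectrum of $D$.

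### 1.2. Related work

The closest work is (Faust & Fawzi, 2022), whose formulation of DRS we use. For the orthant itself we do not sharpen (3). Xiong (2025) gives high-probability iteration bounds for restarted PDHG in a different random LP model.

Beyond polyhedra, Kang et al. (2026) prove local linear convergence of ADMM for SDPs under strict complementarity, by linearising $T$. Ding et al. (2026) extend this to cones with a quadratic facial-violation property. The rates in these results depend on the instance. To our knowledge, their order in the above model had not been determined for SDPs or for general cones.

Amelunxen & Bürgisser (2015) found $\mathbb P(E)$ and the law of the direction of $x^*$. Theorem 3.2 adds the conditional law of $L$, by a Kac-Rice computation. Section 2.3 is a form of the conic Steiner formula (Takemura & Kuriki, 1997; McCoy & Tropp, 2014). The existence of a step size with $\omega=1$ rests on the log-concavity theorem of Fu et al. (2026).

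Ratios $e_{j-1}/e_j$ are familiar from volume sampling (Deshpande et al., 2006). Deriving self-consistent equations by Gaussian integration by parts is a standard random matrix method (Pastur & Shcherbina, 2011).

### 1.3. Organisation

Section 2 collects deterministic facts. Section 3 proves Theorem 1.1, and Section 4 proves Theorems 1.2 and 1.3. Technical proofs are in Appendix A.

## 2. Preliminaries

### 2.1. DRS for Conic Programming

The operator $T$ is firmly nonexpansive. Hence its fixed points form a convex set, and (2) converges to one of them if one exists (Bauschke & Combettes, 2011). The fixed points solve

$$\Psi(z):=Q\,\Pi_{\mathcal K}(z)+P\,\Pi_{\mathcal K^\circ}(z)=Q\bar x-Pc.$$

Both $\Pi_{\mathcal K}$ and $\Pi_{\mathcal K^\circ}=\mathrm{Id}-\Pi_{\mathcal K}$ are Lipschitz gradients of convex functions. So the Jacobian $D=D(z)$ of $\Pi_{\mathcal K}$ exists almost everywhere, is symmetric, and satisfies $0\preceq D\preceq I$. The Jacobians of $T$ and $\Psi$ are

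$$M=PD+Q(I-D),\qquad J=I-M=QD+P(I-D).$$

Work in an eigenbasis of $D$, with eigenvalues $d_i$. Let the columns of $U$ be an orthonormal basis of $L^\perp$, and let $U_B$ consist of the rows indexed by $B$. Then

$$\det(J+\zeta I)=\sum_{|B|=m}\det(U_B)^2\prod_{i\in B}(d_i+\zeta)\prod_{i\notin B}(1-d_i+\zeta).\tag{5}$$

Indeed, for diagonal $X$ and invertible diagonal $Y$, block triangularity gives $\det(QX+PY)=\det(U^\top XY^{-1}U)\det Y$. Cauchy-Binet and continuity then give (5).

Denote the right side of (5) at $\zeta=0$ by $\mathcal W_D(L^\perp)$. We use this notation in every dimension.

### 2.2. Symmetric functions

Let $b_j(D)$ be the probability that a sum of independent Bernoulli$(d_i)$ variables equals $j$. By symmetry, the Haar average of $\mathcal W_D$ over $j$-dimensional subspaces of $\mathbb R^n$ is $b_j(D)/\binom nj$. Put

$$\sigma_j(D)=\frac{e_{j-1}(D)}{e_j(D)},\qquad\Phi_D(x)=\sum_i\frac{xd_i}{1+xd_i}.$$

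By Newton's inequalities, $(e_j)$ and $(b_j)$ are log-concave without internal zeros, and $\sigma_j$ is nonincreasing in each $d_i$.

The mean of a sum of independent Bernoulli variables is within $1$ of each mode (Darroch, 1964). With parameters $\sigma_jd_i/(1+\sigma_jd_i)$, both $j-1$ and $j$ are modes. Therefore

$$j-1\le\Phi_D(\sigma_j(D))\le j.\tag{6}$$

**Lemma 2.1.** *If $D=1\oplus0\oplus\tilde D$ with $0\preceq\tilde D\preceq I$, $m\ge2$ and $b_m(D)>0$, then $\sigma_{m-1}(\tilde D)\le\sigma_m(D)\le2\sigma_{m-1}(\tilde D)$.*

*Proof.* See Appendix A. □

### 2.3. Intrinsic volumes

For $z\notin\mathcal K\cup\mathcal K^\circ$, write $\Pi_{\mathcal K}z=\xi_+u_+$ and $\Pi_{\mathcal K^\circ}z=\xi_-u_-$, with $\xi_\pm>0$ and $u_\pm$ orthonormal. For $a_\pm>0$, put

$$\Sigma_a=a_+\Pi_{\mathcal K}+a_-\Pi_{\mathcal K^\circ}.$$

Moreau's decomposition gives $\Pi_{\mathcal K}\Sigma_a=a_+\Pi_{\mathcal K}$. In particular $Du_+=u_+$ and $Du_-=0$.

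**Lemma 2.2.** *If $D=D(z)$ exists, so does $D(\Sigma_az)$, and*

$$D(\Sigma_az)=a_+D\big(a_+D+a_-(I-D)\big)^{-1},\qquad b_j(D(\Sigma_az))=\frac{a_+^ja_-^{n-j}\,b_j(D)}{\det(a_+D+a_-(I-D))}.\tag{7}$$

*For $0<j<n$ there is a finite measure $\Omega_j$ such that*

$$b_j(D(z))\,dz=\xi_+^{j-1}\xi_-^{n-j-1}\,d\xi_+\,d\xi_-\,\Omega_j(du_+,du_-).\tag{8}$$

*Proof.* See Appendix A. □

Set $v_j=\mathbb E\,b_j(D(g))$ for a standard Gaussian $g$, and let $\beta_j$ be the volume of the unit ball in $\mathbb R^j$. The functions $b_n(D(z))$ and $b_0(D(z))$ are almost everywhere the indicators of $\mathcal K$ and $\mathcal K^\circ$. Together with (8), this gives

$$\operatorname{vol}\{z:\|\Pi_{\mathcal K}z\|\le a_+,\ \|\Pi_{\mathcal K^\circ}z\|\le a_-\}=\sum_jv_j\beta_j\beta_{n-j}\,a_+^ja_-^{n-j}.\tag{9}$$

This is the conic Steiner formula, so the $v_j$ are the intrinsic volumes of $\mathcal K$. Below, $\chi_j$ denotes a chi variable with $j$ degrees of freedom.

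**Proposition 2.3** (after Fu et al., 2026)**.** *We have $v_j^2\ge v_{j-1}v_{j+1}$. If $\mathcal K^\circ=-\mathcal K$, then $v_j=v_{n-j}>0$, and $v_{j+1}/v_j\ge\mathbb E\chi_{n-j}/\mathbb E\chi_{j+1}$ whenever $j+1\le n/2$.*

*Proof.* Appendix A recalls their mixed-volume argument. □

### 2.4. Local Linear Convergence

**Proposition 2.4.** *Let $z^*$ be a fixed point at which $D$ exists and $J$ is invertible. Then $z^*$ is the only fixed point, $r<1$, and $1\le(1-r^2)\max\{\Lambda_+,\Lambda_-\}\le2$, where*

$$\Lambda_+=\max_{0\ne y\in L^\perp}\frac{\|y\|^2}{\langle y,Dy\rangle},\qquad\Lambda_-=\max_{0\ne y\in L}\frac{\|y\|^2}{\langle y,(I-D)y\rangle}.$$

*Proof.* The point $z^*$ is isolated in the convex set of fixed points, so it is unique. Let $X=QDQ+P(I-D)P$. Expanding gives

$$X=J^\top J+D(I-D),\qquad I-M^\top M=X+D(I-D).$$

Thus $0\prec X\preceq I-M^\top M\preceq2X$. The least eigenvalue of $X$ is $1/\max\{\Lambda_+,\Lambda_-\}$. □

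## 3. Probabilistic Analysis

The relation $\lesssim$ is transitive and respects sums and products of boundedly many terms. It may be proved conditionally, provided the constants are uniform.

For a fixed $X\succeq0$ and a standard Gaussian $g$,

$$g^\top Xg\approx\operatorname{tr}X.\tag{10}$$

Markov's inequality gives the upper bound. The lower bound follows from $\mathbb E\exp(-Rg^\top Xg/\operatorname{tr}X)\le(1+2R)^{-1/2}$. Dividing by the case $X=I$, we get $y^\top Xy\approx\operatorname{tr}X/j$ for a uniform unit vector $y\in\mathbb R^j$.

We now introduce coordinates for $L$ relative to orthonormal vectors $u_\pm$. Let

$$Z=\{u_+,u_-\}^\perp,\qquad N=n-2,\qquad\mu=m-1.$$

For a subspace $F\subseteq Z$, let $F^\perp$ denote its complement in $Z$.

**Lemma 3.1.** *Haar-almost every $L$ can be written uniquely as*

$$L^\perp=\{a(u_+-q+tu_-)+w+\langle p,w\rangle u_-:\ a\in\mathbb R,\ w\in F\},\tag{11}$$

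*with $F\subseteq Z$ of dimension $\mu$, $p\in F$, $q\in F^\perp$ and $t\in\mathbb R$. Put $\Delta=(1+\|p\|^2)(1+\|q\|^2)+t^2$. The Haar measure $dL$ is proportional to $\Delta^{-n/2}\,dF\,dp\,dq\,dt$, where $dF$ is Haar. If $D=1\oplus0\oplus\tilde D$ on $\mathbb Ru_+\oplus\mathbb Ru_-\oplus Z$, then*

$$\|Qu_+\|^2=\frac{1+\|p\|^2}\Delta,\qquad\|Pu_-\|^2=\frac{1+\|q\|^2}\Delta,\qquad\det J=\frac{\mathcal W_{\tilde D}(F)}\Delta.$$

*Proof.* See Appendix A. □

**Theorem 3.2.** *Almost surely on $E$, Proposition 2.4 applies, $b_m(D)>0$, and $z^*=\xi_+u_++\xi_-u_-$ with $\xi_\pm>0$. Take the coordinates (11) relative to these $u_\pm$, and put $t_0=t/\sqrt{(1+\|p\|^2)(1+\|q\|^2)}$. Conditional on $E$, the following hold.*

*(a) The six variables $(u_+,u_-)$, $\|Q\bar x\|$, $\|Pc\|$, $\|p\|$, $\|q\|$, $t_0$ are independent. The first has law proportional to $\Omega_m$, and the next two keep their unconditional laws. The norms $\|p\|,\|q\|$ are distributed as ratios $\chi_{m-1}/\chi_2$ and $\chi_{n-m-1}/\chi_2$ of independent variables, and $t_0$ is standard Cauchy. These six variables determine $z^*$, and*

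$$\frac{\xi_-}{\xi_+}=\frac{\|Pc\|}{\|Q\bar x\|}\sqrt{\frac{1+\|p\|^2}{1+\|q\|^2}}.\tag{12}$$

*(b) Given these variables, $F$ has density proportional to $\mathcal W_{\tilde D}(F)$. Given also $F$, the directions of $p$ and $q$ are independent and uniform in $F$ and $F^\perp$.*

*(c) The variable $t_0$ is independent of $(u_+,u_-,D,F,p,q)$.*

*Proof.* The subspace $L$ is Haar distributed. Since $0<m<n$, given $L$ the vectors $Q\bar x$ and $Pc$ have densities $f_+(\|\cdot\|)$ on $L^\perp$ and $f_-(\|\cdot\|)$ on $L$. The functions $f_\pm$ do not depend on $L$.

Consider the points where the Lipschitz map $\Psi$ is not differentiable or has singular Jacobian. By the area formula, their image is null. So Proposition 2.4 applies almost surely on $E$. The area formula also shows that the unnormalised law of $(L,z^*)$ on $E$ is

$$\det J\;f_+(\|Q\Pi_{\mathcal K}z\|)\,f_-(\|P\Pi_{\mathcal K^\circ}z\|)\,dL\,dz.$$

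By (5), this vanishes where $b_m(D)=0$. We may therefore insert (8) and then Lemma 3.1. Substitute

$$\eta_+=\xi_+\|Qu_+\|=\|Q\bar x\|,\qquad\eta_-=\xi_-\|Pu_-\|=\|Pc\|.$$

This gives (12) and produces a factor $\Delta^{n/2}$, which cancels the Haar density. The remaining factor $dt/\Delta$ equals $(1+\|p\|^2)^{-1/2}(1+\|q\|^2)^{-1/2}\,dt_0/(1+t_0^2)$. The law is thus proportional to

$$\begin{aligned}&\Omega_m(du_+,du_-)\cdot\eta_+^{m-1}f_+(\eta_+)\,d\eta_+\cdot\eta_-^{n-m-1}f_-(\eta_-)\,d\eta_-\cdot\frac{\mathcal W_{\tilde D}(F)}{b_\mu(\tilde D)}\,dF\\&\qquad\times\frac{dp}{(1+\|p\|^2)^{(m+1)/2}}\cdot\frac{dq}{(1+\|q\|^2)^{(n-m+1)/2}}\cdot\frac{dt_0}{1+t_0^2}.\end{aligned}$$

The matrix $D$ depends only on $u_\pm$ and the ratio (12). In particular it does not depend on $t_0$, on $F$, or on the directions of $p,q$. The factor involving $F$ integrates to the constant $1/\binom N\mu$. The factors in $p$ and $q$ are each the law of a standard Gaussian vector divided by an independent $\chi_2$. Claims (a), (b) and (c) follow. □

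In particular,

$$\|p\|^2\approx m-1,\qquad\|q\|^2\approx n-m-1,\qquad\Delta\approx m(n-m).\tag{13}$$

### 3.1. Compressions to random subspaces

The next result holds uniformly over all spectra, including those close to that of a projection.

**Proposition 3.3.** *Let $0\preceq D\preceq I$ be a fixed $N\times N$ matrix, with $1\le\mu\le N$ and $b_\mu(D)>0$. Let $F$ be a random $\mu$-dimensional subspace with density proportional to $\mathcal W_D$. For an orthonormal basis $U$ of $F$, put*

$$H_F=U^\top DU,\qquad S_F=D-DUH_F^{-1}U^\top D.$$

*Then*

$$\operatorname{tr}H_F^{-1}\approx(N-\mu+1)\,\sigma_\mu(D),\qquad\frac\mu{1+\operatorname{tr}S_F}\lesssim\sigma_\mu(D).$$

*Proof.* See Appendix A. □

### 3.2. Proof of Theorem 1.1

The qualitative claims follow from Theorem 3.2, Proposition 2.4 and $z^k\to z^*$.

Replacing $(\mathcal K,L,\bar x,c,m)$ by $(\mathcal K^\circ,L^\perp,-c,-\bar x,n-m)$ preserves $T$ and exchanges $\Lambda_+$ with $\Lambda_-$. So for (4) it suffices to prove

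$$\Lambda_+\approx(n-m)\,\sigma_m(D).\tag{14}$$

By (10), (13) and Theorem 3.2(b), $p^\top Xp\approx\operatorname{tr}X$ for every $X\succeq0$ on $F$ determined by $(D,F,q)$. The analogous statement holds for $q$.

If $m=1$, then (11) gives $\Lambda_+=\Delta/(1+q^\top\tilde Dq)\approx(n-1)/\operatorname{tr}D$, which is (14).

Let $m\ge2$. Form $H_F$ and $S_F$ from $\tilde D$, and view $H_F$ as an operator on $F$. Proposition 3.3 and Lemma 2.1 give

$$h:=\operatorname{tr}H_F^{-1}\approx(n-m)\,\sigma_m(D),\qquad\frac{m(n-m)}{1+\operatorname{tr}S_F}\lesssim h.\tag{15}$$

Taking $a=0$ in (11) yields the lower bound

$$\Lambda_+\ge\max_{0\ne w\in F}\frac{\langle p,w\rangle^2}{w^\top H_Fw}=p^\top H_F^{-1}p\approx h.$$

For the upper bound, put

$$w_0=H_F^{-1}\Pi_F\tilde Dq,\qquad y_0=u_+-q+w_0+(t+\langle p,w_0\rangle)u_-.$$

Each $y\in L^\perp$ has the form $ay_0+w+\langle p,w\rangle u_-$ with $w\in F$, and then

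$$\langle y,Dy\rangle=a^2(1+q^\top S_Fq)+w^\top H_Fw.$$

Bounding the largest generalised eigenvalue by the sum of all of them,

$$\Lambda_+\le\frac{\|y_0\|^2}{1+q^\top S_Fq}+h+p^\top H_F^{-1}p.$$

Here $\|y_0\|^2\le2\Delta+\|w_0\|^2+2\langle p,w_0\rangle^2$. Since $\tilde D^2\preceq\tilde D$,

$$\langle p,w_0\rangle^2\lesssim\|w_0\|^2\lesssim\operatorname{tr}\big(H_F^{-1}\Pi_F\tilde D^2\Pi_FH_F^{-1}\big)\le h.$$

Also $q^\top S_Fq\approx\operatorname{tr}S_F$, because $S_F$ vanishes on $F$. Now (13) and (15) give $\Lambda_+\lesssim h$. This proves (14).

Finally, let $\mathcal K$ be polyhedral. The law of $z^*$ is absolutely continuous, so $\Pi_{\mathcal K}$ almost surely agrees with an orthogonal projection $D$ near $z^*$. Its rank is $m$, since $b_m(D)>0$. Hence $\kappa=m(n-m)$, and we may take $r'=r$. The matrix $M$ is normal (Faust & Fawzi, 2022, Lemma B.4), so $r=\rho$. Theorem 3.2 now specifies the law of $(L,D)$, up to isometry, without reference to $\mathcal K$. Thus $r$ has the same law as for the orthant. □

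## 4. The Two Extreme Cases

We first bound $\kappa$ in terms of $D(I-D)$, which records the curvature of the cone at the solution, and the number

$$\tau=\max\{1,\ b_{m-1}(D)/b_m(D),\ b_{m+1}(D)/b_m(D)\}.$$

**Lemma 4.1.** *If $b_m(D)>0$, then*

$$\frac{m(n-m)}{1+\operatorname{rank}D(I-D)}\le\kappa\le\min\left\{2\tau\,m(n-m),\ \frac{8\tau^2n^2}{1+\operatorname{tr}D(I-D)}\right\}.$$

*Proof.* See Appendix A. □

**Lemma 4.2.** *We can write $z^*=\Sigma_az'$, where $a_-/a_+\approx\gamma$ and $z'$ has density $b_m(D(z))/v_m$ with respect to the standard Gaussian law. Moreover $\tau\lesssim\omega$.*

*Proof.* Condition on $\|c\|$ and $\|\bar x\|$, which preserves the model. Let $z'=\chi_mu_++\chi_{n-m}u_-$, with fresh independent chi variables. Its law is as claimed, by (8) and Theorem 3.2(a).

We have $\|Q\bar x\|^2\approx\|\bar x\|^2m/n$ and $\|Pc\|^2\approx\|c\|^2(n-m)/n$. So (12) and (13) give

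$$\frac{a_-}{a_+}=\frac{\xi_-\,\chi_m}{\xi_+\,\chi_{n-m}}\approx\gamma.$$

At $z'$, the ratio $b_{m\pm1}/b_m$ has mean at most $v_{m\pm1}/v_m$. By (7), passing to $z^*$ multiplies it by $(a_+/a_-)^{\pm1}$. Markov's inequality gives $\tau\lesssim\omega$. □

For a curved cone $M$ need not be normal, so the spectral radius requires its own argument.

**Proposition 4.3.** *The least modulus of an eigenvalue of $J$ is $\lesssim\tau n/(m(n-m))$.*

*Proof.* See Appendix A. □

*Proof of Theorem 1.2.* The lower bound follows from Theorem 1.1 and Lemmas 4.1 and 4.2. Every eigenvalue $\lambda$ of $J$ satisfies $1-\rho\le|\lambda|$, so Proposition 4.3 and Lemma 4.2 give the upper bound. By Proposition 2.3, the interval $[v_{m+1}/v_m,\ v_m/v_{m-1}]$ contains a positive real number. Any such $\gamma$ gives $\omega=1$. □

### 4.1. Semidefinite programs

In this subsection, constants may depend on $\alpha$.

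**Lemma 4.4.** *Under the hypotheses of Theorem 1.3, $\omega\lesssim1$ and $1+\operatorname{tr}D(I-D)\gtrsim n_0$.*

*Proof.* See Appendix A. □

*Proof of Theorem 1.3.* Only the semidefinite block contributes to $D(I-D)$, so its rank is at most $n_0$. Lemmas 4.1, 4.2 and 4.4 give $\kappa\approx n^2/n_0$. Theorem 1.1 then gives $1-r\approx\ell^2/n^2$. If $n=n_0$, Theorem 1.2 completes the chain $1/n\lesssim1-r\le1-\rho\lesssim1/n$. □

## 5. Further Work

We have determined the order of $1-r$ for every cone, and that of $1-\rho$ for polyhedral cones and for SDPs in the proportional regime. In general we have only bounds on $1-\rho$, and a formula like (4) for it remains open. We have not optimised the exponent $C$ in (4). Theorem 3.2 may also lead to a limit law for $n(1-\rho)$ in the semidefinite case.

## A. Proofs

### Lemma 2.1

We have $e_j(D)=e_j(\tilde D)+e_{j-1}(\tilde D)$, so the first inequality is Newton's.

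Let $D^{(i)}$ be $D$ with its $i$-th eigenvalue deleted. Its spectrum arises from that of $0\oplus\tilde D$ by raising at most one entry to $1$. Hence $\sigma_{m-1}(D^{(i)})\le\sigma_{m-1}(\tilde D)$, and

$$(m-1)\,e_{m-1}(D)=\sum_id_i\,e_{m-2}(D^{(i)})\le\sigma_{m-1}(\tilde D)\sum_id_i\,e_{m-1}(D^{(i)})=\sigma_{m-1}(\tilde D)\,m\,e_m(D).$$

Since $m/(m-1)\le2$, the second inequality follows. □

### Lemma 2.2

The map $\Sigma_a$ is bi-Lipschitz, with inverse $\Sigma_{1/a}$. Its Jacobian $a_+D+a_-(I-D)$ at $z$ is invertible, so its inverse is differentiable at $\Sigma_az$. Differentiating $\Pi_{\mathcal K}=a_+\Pi_{\mathcal K}\Sigma_a^{-1}$ gives the first formula in (7). The second follows from the definition of $b_j$.

Consequently, applying $\Sigma_a$ to a set multiplies its measure under $b_j(D(z))\,dz$ by $a_+^ja_-^{n-j}$. For $0<j<n$ this measure vanishes on $\mathcal K\cup\mathcal K^\circ$, where $D\in\{0,I\}$ almost everywhere. Applying the scaling rule to sets $\{\xi_+\le1,\ \xi_-\le1,\ (u_+,u_-)\in\mathcal A\}$ gives (8). □

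### Proposition 2.3

Let $\mathcal B$ be the unit ball. Moreau's decomposition and the identity $\|\Pi_{\mathcal K}z\|=\operatorname{dist}(z,\mathcal K^\circ)$, with its polar counterpart, show that the set in (9) is $a_+(\mathcal K\cap\mathcal B)+a_-(\mathcal K^\circ\cap\mathcal B)$.

Put $\lambda_j=\binom nj/(\beta_j\beta_{n-j})$. Then the numbers $v_j/\lambda_j$ are mixed volumes, so they are log-concave by the Alexandrov-Fenchel inequality. The ratio $\lambda_{j+1}/\lambda_j=\mathbb E\chi_{n-j}/\mathbb E\chi_{j+1}$ decreases in $j$. Hence $(v_j)$ is log-concave.

If $\mathcal K^\circ=-\mathcal K$, the two bodies have interior and are negatives of each other. Their mixed volumes are then positive and symmetric, and hence nondecreasing up to index $n/2$. □

### Lemma 3.1

Almost surely $u_+\notin L$ and $u_-\notin L^\perp$. Then $L^\perp\cap u_+^\perp$ has dimension $\mu$ and projects injectively to $Z$. It is therefore the graph of a linear form $\langle p,\cdot\rangle$ on its image $F$. Exactly one vector of $L^\perp$ has $u_+$-coordinate $1$ and $Z$-component in $F^\perp$. This vector defines $q$ and $t$.

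If $U$ is an orthonormal basis of $F$, a basis of $L^\perp$ is

$$V=\begin{pmatrix}1&0\\t&p^\top U\\-q&U\end{pmatrix},\qquad\det V^\top V=\Delta.\tag{16}$$

Thus $\|Qu_+\|^2=((V^\top V)^{-1})_{11}=(1+\|p\|^2)/\Delta$. Deleting the second row multiplies the Gram determinant by $\|Pu_-\|^2$ and leaves $1+\|q\|^2$. At $\zeta=0$, only minors containing the first row and omitting the second contribute to (5). This gives the formula for $\det J$.

For the measure, fix $F_0$ and use the chart in which $L^\perp$ is the graph of a map $X:\mathbb Ru_+\oplus F_0\to\mathbb Ru_-\oplus F_0^\perp$. The Haar density in this chart is proportional to $\det(I+X^\top X)^{-n/2}$. The subspace $F$ is the graph of the block $F_0\to F_0^\perp$. When that block vanishes, the other blocks are $t,p^\top,-q$, and the density is $\Delta^{-n/2}$. Invariance under the orthogonal group of $Z$ shows that $F$ is Haar and that this conditional density holds for every $F$. □

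### Proposition 3.3

We may assume $1>d_1\ge\dots\ge d_N>0$. Indeed, replace $D$ by $(1-2\epsilon)D+\epsilon I$ and let $\epsilon\to0$. The laws of $F$ converge in total variation, and the quantities in the statement converge almost everywhere.

**Step 1: a Gaussian model.** Let $\theta_i=d_i/(1-d_i)$ and $\Theta=\operatorname{diag}(\theta_i)$. Let $G\in\mathbb R^{N\times\mu}$, with rows $g_i^\top$, have density proportional to $\det(G^\top\Theta G)$ with respect to the standard Gaussian law. Put

$$H=G^\top DG,\qquad H_\Theta=G^\top\Theta G,\qquad s=\operatorname{tr}H^{-1}.$$

Write $G=UW^{1/2}$ with $W=G^\top G$. The density factors as $\det(U^\top\Theta U)\det W$. So the column span of $G$ has the law of $F$, and $W$ is an independent Wishart matrix with $N+2$ degrees of freedom.

For a fixed unit vector $y$, we have $1/(y^\top W^{-1}y)\sim\chi^2_{N-\mu+3}$. Since $s=\operatorname{tr}(H_F^{-1}W^{-1})$, the ratio $s/\operatorname{tr}H_F^{-1}$ has mean $1/(N-\mu+1)$. By Jensen's inequality, its reciprocal has mean at most $N-\mu+3$. The first claim thus reduces to

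$$s\approx\sigma:=\sigma_\mu(D).$$

We will use the following observation. Let $g$ be a column of $G$, or $G^\top y$ for a fixed unit vector $y$. Condition on the other columns, or on $(I-yy^\top)G$, respectively. By Cauchy-Binet, the density of $g$ relative to the Gaussian law is a sum of squares of affine functions. Its $L^2$ norm is therefore at most $\sqrt3$. By Cauchy-Schwarz:

($\ast$) An event of Gaussian probability $\epsilon$ has conditional probability at most $\sqrt{3\epsilon}$. For $X\succeq0$, the conditional mean of $g^\top Xg$ is at most $3\operatorname{tr}X$.

**Step 2: two crude bounds.** We show

$$\Big(\sum_{i\ge\mu}d_i\Big)^{-1}\lesssim s\lesssim\sum_{i\le\mu}d_i^{-1}.\tag{17}$$

Take a unit vector $a$ orthogonal to $g_1,\dots,g_{\mu-1}$. Then $1/s\le\sum_{i\ge\mu}d_i\langle g_i,a\rangle^2$. By ($\ast$), this has mean at most $3\sum_{i\ge\mu}d_i$, which proves the lower bound.

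For the upper bound, let $G_0$ consist of the first $\mu$ rows, and let $D_0$ be the corresponding block of $D$. Take an independent $x\sim\mathcal N(0,D_0^{-1})$. By (10),

$$s\le\operatorname{tr}(G_0^\top D_0G_0)^{-1}\lesssim\|G_0^{-1}x\|^2.$$

Put $y=x/\|x\|$. Then $\|G_0^{-1}y\|=1/|\langle G_0^\top y,a'\rangle|$, where the unit vector $a'$ spans the kernel of $(I-yy^\top)G_0$. This is $\lesssim1$ by ($\ast$). Since $\|x\|^2\lesssim\operatorname{tr}D_0^{-1}$, (17) follows.

**Step 3: integration by parts.** Write $\Phi=\Phi_D$. Let $\phi$ be smooth and bounded, with bounded derivative. We claim that

$$\mathbb E\big[\phi(\log s)\,(\Phi(s)-\mu+\mathcal E)\big]=2\,\mathbb E\big[\phi'(\log s)\,\mathcal E'\big],\tag{18}$$

where $\mathcal E\in[-1,6]$ and $\mathcal E'\in[0,1]$ do not depend on $\phi$. By a cutoff and dominated convergence, we may assume $\phi$ has compact support. Define

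$$\pi_i=\frac{sd_i}{1+sd_i},\qquad l_i=d_ig_i^\top H^{-1}g_i,\qquad l_i'=\frac{d_ig_i^\top H^{-2}g_i}s,\qquad l_i''=\frac{d_ig_i^\top H^{-3}g_i}{s^2}.$$

These are nonnegative, with $\sum l_i=\mu$, $\sum l_i'=1$ and $\sum l_i''\le1$.

Put $h_i=d_i/(1+sd_i)$, and consider the vector field with $i$-th row $X_i=\phi(\log s)\,h_iH^{-1}g_i$. It vanishes near singular $H$, and it and its derivatives grow at most polynomially. Integration by parts gives

$$\mathbb E\sum_i\big[\operatorname{div}_{g_i}X_i-\langle X_i,g_i\rangle+2\theta_i\langle X_i,H_\Theta^{-1}g_i\rangle\big]=0.$$

We have $\nabla_{g_i}s=-2d_iH^{-2}g_i$, $\operatorname{div}_{g_i}(H^{-1}g_i)=s(1-l_i-l_i')$ and $dh_i/ds=-h_i^2$. Therefore

$$\operatorname{div}_{g_i}X_i-\langle X_i,g_i\rangle=\phi\cdot(\pi_i-l_i-\pi_il_i'+2\pi_i^2l_i'')-2\phi'\cdot\pi_il_i''.$$

Since $\theta_ih_i=(\theta_i-h_i)/(1+s)$, the remaining terms sum to $\phi\,\mathcal E_0$, where

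$$\mathcal E_0=\frac2{1+s}\Big(s-\sum_ih_i\langle H_\Theta^{-1}g_i,H^{-1}g_i\rangle\Big).$$

As $h_i\le d_i\le\theta_i$, Cauchy-Schwarz bounds the modulus of the last sum by $(s\operatorname{tr}H_\Theta^{-1})^{1/2}\le s$. So $\mathcal E_0\in[0,4]$. This proves (18), with

$$\mathcal E=\mathcal E_0-\sum_i\pi_il_i'+2\sum_i\pi_i^2l_i'',\qquad\mathcal E'=\sum_i\pi_il_i''.$$

Suppose $\Phi(32\sigma)\ge\mu+7$, and let $Y=\log(s/(32\sigma))$. On $\{Y\ge0\}$, the quantity $\Phi(s)-\mu+\mathcal E$ has constant sign and modulus at least $2$. For an integer $j\ge0$, let $\phi$ step from $0$ to $1$ as $Y$ goes from $j$ to $j+1$, with $|\phi'|\le2$. Then (18) gives

$$2\,\mathbb P(Y\ge j+1)\le4\,\mathbb P(j\le Y<j+1).$$

Hence $\mathbb P(Y\ge j)\le(2/3)^j$. The same argument applies to $Y=\log(\sigma/(32s))$ when $\Phi(\sigma/32)\le\mu-8$. Thus

$$\Phi(32\sigma)\ge\mu+7\ \Rightarrow\ s\lesssim\sigma,\qquad\Phi(\sigma/32)\le\mu-8\ \Rightarrow\ s\gtrsim\sigma.\tag{19}$$

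**Step 4: when (19) does not apply, (17) suffices.** Suppose $\Phi(32\sigma)<\mu+7$, and put $x_i=\sigma d_i$. By (6),

$$\sum_i\frac{31x_i}{(1+32x_i)(1+x_i)}=\Phi(32\sigma)-\Phi(\sigma)<8.$$

The summand is at least $8x_i$ if $x_i\le1/32$, and at least $1/(128x_i)$ otherwise.

Every set of $\mu$ indices contains an index $i\ge\mu$. So $e_\mu\le e_{\mu-1}\sum_{i\ge\mu}d_i$, that is, $\sum_{i\ge\mu}x_i\ge1$. This forces $x_\mu>1/32$, and then $\sum_{i\le\mu}d_i^{-1}\le1024\sigma$. By (17), $s\lesssim\sigma$ in this case too.

This deterministic argument uses only that the $d_i$ are positive. Apply it to $D^{-1}$ with index $N-\mu+1$, noting that $\sigma_{N-\mu+1}(D^{-1})=1/\sigma$ and $\Phi_{D^{-1}}(1/x)=N-\Phi(x)$. It shows that $\Phi(\sigma/32)>\mu-8$ implies $\sum_{i\ge\mu}d_i\le1024/\sigma$. Hence $s\approx\sigma$ in all cases.

**Step 5: the second claim.** Let $g$ be the first column of $G$, and let $F'$ be the span of the others. Then $1/(H^{-1})_{11}=g^\top S_{F'}g$.

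Since $S_F=D^{1/2}(I-\Pi_{D^{1/2}F})D^{1/2}$, we have $\operatorname{tr}S_{F'}\le1+\operatorname{tr}S_F$. The columns of $G$ are exchangeable, so $(H^{-1})_{11}/s$ has mean $1/\mu$. With ($\ast$), this gives

$$\mu/s\lesssim g^\top S_{F'}g\lesssim1+\operatorname{tr}S_F.$$

Since $s\approx\sigma$, the second claim follows. □

### Lemma 4.1

Put $\sigma=\sigma_m(D)$. By symmetry it suffices to bound $(n-m)\sigma$. From $e_j=\sum_ib_i\binom ij$ we get

$$e_{m-1}=b_{m-1}+\sum_{i\ge m}b_i\binom im\frac m{i-m+1}.$$

As $b_m>0$, we have $b_i=0$ for $i>m+\operatorname{rank}D(I-D)$. Hence

$$\frac m{1+\operatorname{rank}D(I-D)}\le\sigma\le\tau+m\le2\tau m.$$

For the last bound, let $\nu=\operatorname{tr}D(I-D)$ and $\psi(x)=\sum_ixd_i/(1-d_i+xd_i)$. This is the mean of a Bernoulli sum whose probabilities are proportional to $x^jb_j$. For $x=\tau$ some mode is at least $m$, so $\psi(\tau)\ge m-1$. By (6),

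$$\psi(1+\sigma)=(1+1/\sigma)\,\Phi_D(\sigma)\le m+m/\sigma.$$

A termwise comparison gives $\psi(2\tau)-\psi(\tau)\ge\nu/(2\tau)$. If $1+\sigma\ge2\tau$, it follows that $\sigma\nu\le2\tau(\sigma+m)\le6\tau^2n$. Otherwise $\sigma\nu\le2\tau n$. In both cases $\sigma(1+\nu)\le8\tau^2n$. □

### Proposition 4.3

Let $f(\zeta)=\det(I+\zeta J^{-1})$. We show that $\log f$ has a large second derivative at $0$, while $f$ grows slowly. Together these force a nearby zero.

By (5) and (16),

$$\mathcal W_{\tilde D}(F)\,f(\zeta)=\sum_B\varphi_B(\zeta)\det(V_B)^2\prod_{i\in B'}(d_i+\zeta)\prod_{i\notin B'}(1-d_i+\zeta).$$

Here the $d_i$ are the eigenvalues of $\tilde D$, and $B'$ is the part of $B$ indexing them. The sets $B$ fall into four classes, whose totals follow from Cauchy-Binet.

| Rows among $u_\pm$ in $B$ | $\varphi_B(\zeta)$ | Size of $B'$ | Total of $\det(V_B)^2$ |
|---|---|---|---|
| $u_+$ only | $(1+\zeta)^2$ | $\mu$ | $1$ |
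| both | $\zeta(1+\zeta)$ | $\mu-1$ | $\lVert p\rVert^2$ |
| neither | $\zeta(1+\zeta)$ | $\mu+1$ | $\lVert q\rVert^2$ |
| $u_-$ only | $\zeta^2$ | $\mu$ | $t^2+\lVert p\rVert^2\lVert q\rVert^2$ |

**The second derivative.** Fix $(u_\pm,D,F,p,q)$, and write $f=1+f_1\zeta+f_2\zeta^2+\cdots$. Only the minors of the last class depend on $t$. Each equals $\pm t\det U_{B'}$ plus a constant. So $f_1$ does not depend on $t$, and $f_2$ is a monic quadratic in $t$.

Therefore $\operatorname{tr}J^{-2}=f_1^2-2f_2$ equals $-2(1+\|p\|^2)(1+\|q\|^2)$ times a monic quadratic in $t_0$. A monic quadratic has modulus at most $\delta$ on a set of length at most $4\sqrt\delta$. Theorem 3.2(c), the bounded Cauchy density and (13) give

$$|\operatorname{tr}J^{-2}|\gtrsim m(n-m).\tag{20}$$

**Growth.** Fix $R\ge1$, and put $\epsilon=R\tau n/(m(n-m))$, so that $n\epsilon\ge R$. Let $b_j^\epsilon$ be the coefficient of $x^j$ in $\prod_i\big(1-d_i+d_ix+\epsilon(1+x)\big)$.

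Expand this product according to the set of $k$ factors that contribute $\epsilon(1+x)$. The Bernoulli sum over the other indices takes a value $i$ with probability at most $\sum_{l=i}^{i+k}b_l(\tilde D)$. By log-concavity, $b_l(\tilde D)\le\tau^{|l-\mu|}b_\mu(\tilde D)$. So for $|j-\mu|\le1$,

$$\frac{b_j^\epsilon}{b_\mu(\tilde D)}\le\sum_k\binom Nk\epsilon^k\,2^k(k+1)\,\tau^{k+1}\le\tau e^{4\tau n\epsilon}.$$

Condition on the variables in Theorem 3.2(a), which determine $\epsilon$. The density of $F$ is $\binom N\mu\mathcal W_{\tilde D}(F)/b_\mu(\tilde D)$, and it cancels the denominator of $f$. For Haar $F$ and uniform directions of $p,q$, all squared minors in one class have the same mean. Let

$$Y=1+\frac\Delta{n^2}+\frac{\|p\|^2}\mu+\frac{\|q\|^2}{N-\mu},$$

omitting terms with zero denominator. Then $Y\lesssim1$ by (13). We have $\binom N\mu/\binom N{\mu-1}\le n/\mu$ and $\binom N\mu/\binom N{\mu+1}\le n/(N-\mu)$. The table therefore bounds the conditional mean of $f(\epsilon)$ by

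$$Y(1+n\epsilon)^2\,\tau e^{4\tau n\epsilon}\le Ye^{7\tau n\epsilon}.$$

Thus $f(\epsilon)\le e^{9\tau n\epsilon}$, except with probability at most $\mathbb P(Y>e^R)+e^{-R}$.

**Conclusion.** Suppose this bound holds and $J$ has no eigenvalue of modulus at most $\epsilon$. Then $\log f$ is holomorphic on $|\zeta|\le\epsilon$ and vanishes at $0$. The coefficients of $f$ are nonnegative, so $\operatorname{Re}\log f\le9\tau n\epsilon$ on this disc.

The Borel-Carathéodory inequality bounds the modulus of the $j$-th Taylor coefficient by $2\epsilon^{-j}\max\operatorname{Re}\log f$. The second coefficient is $-\frac12\operatorname{tr}J^{-2}$, so

$$|\operatorname{tr}J^{-2}|\le36\tau n/\epsilon=36\,m(n-m)/R.$$

By (20), this has probability at most $CR^{-1/C}$. □

### Lemma 4.4

**The bound on $\omega$.** A standard Gaussian symmetric matrix has operator norm below $C\sqrt\ell$ with probability at least $1/2$. Translating a symmetric set by $h$ multiplies its Gaussian measure by at least $e^{-\|h\|^2/2}$. Taking $h=C\sqrt\ell\,I$ shows that the matrix is positive definite with probability at least $e^{-C'n_0}$.

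Let $v_j'$ be the intrinsic volumes of $\mathbf S^\ell_+$. The preceding estimate bounds the endpoint volumes from below, so Proposition 2.3 gives

$$v_j'\ge e^{-Cn_0}\quad(0\le j\le n_0),\qquad v_0=v_n\ge e^{-Cn}.$$

By log-concavity, $v_{m+1}/v_m\le(v_m/v_0)^{1/m}\le e^{C/\alpha}$, and likewise for $v_{m-1}/v_m$. Since $\gamma\approx1$, we get $\omega\lesssim1$.

**Curvature.** By (7) and Lemma 4.2, passing from $z'$ to $z^*$ changes $\operatorname{tr}D(I-D)$ by a factor $\approx1$. So we may work with $z'$. We may also assume that $\ell$ is large in terms of $\alpha$, since otherwise the claim is trivial.

Let $X$ be the matrix block of $z'$, with eigenvalues $\lambda_i$. The Jacobian $D(X)$ of the semidefinite projection has one eigenvalue for each pair $i\le k$ (see Kang et al., 2026, Lemma 1). It is $1$ if both $\lambda_i,\lambda_k$ are positive and $0$ if both are negative. For a pair $\lambda>0>\lambda'$, it is $\lambda/(\lambda-\lambda')$.

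By convolution over the two blocks, the law of $X$ is a mixture with weights

$$w_j\propto\binom{n-n_0}{m-j}v_j'.$$

Component $j$ has density $b_j(D(X))/v_j'\le e^{Cn_0}$ relative to the Gaussian law.

Choose $\delta=\delta(\alpha)>0$ small. If $j\le2\delta n_0$ and $w_j>0$, Proposition 2.3 gives

$$\frac{w_{j+1}}{w_j}\ge\frac{m-j}n\cdot\frac{\mathbb E\chi_{n_0-j}}{\mathbb E\chi_{j+1}}\ge2.$$

The symmetric estimate holds near $j=n_0$. So the indices outside $[\delta n_0,(1-\delta)n_0]$ have total weight at most $C2^{-\delta n_0}$.

In component $j$, the eigenvalue $1$ of $D(X)$ has multiplicity at most $j$. If $X$ has $k$ negative eigenvalues, that multiplicity is at least $n_0-k\ell$. For $j\le(1-\delta)n_0$, this forces $k\ge\delta\ell/2$. Likewise, $j\ge\delta n_0$ forces at least $\delta\ell/2$ positive eigenvalues.

Under the Gaussian law, the spectral measure of $X/\sqrt\ell$ satisfies a large deviation principle at speed $\ell^2$. Its rate function has compact level sets and is infinite on measures with an atom (Ben Arous & Guionnet, 1997).

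Consider the probability measures giving mass at least $\delta/4$ to $\{|x|\le\epsilon\}\cup\{|x|\ge1/\epsilon\}$. These form closed sets. As $\epsilon\downarrow0$, they decrease to a set of measures with an atom at $0$, so the infimum of the rate function over them tends to infinity. We can thus fix $\epsilon=\epsilon(\alpha)$ so that, for large $\ell$, this event has probability at most $e^{-n_0}$ even after multiplication by the density bound $e^{Cn_0}$.

Except with probability $Ce^{-n_0/C}$, the matrix $X$ therefore has at least $\delta\ell/4$ eigenvalues of each sign with modulus in $[\epsilon\sqrt\ell,\sqrt\ell/\epsilon]$. Each such pair of opposite signs contributes at least $\epsilon^2/4$ to $\operatorname{tr}D(I-D)$. This trace is then at least $n_0/C$.

Finally, the event $n_0>R\,(1+\operatorname{tr}D(I-D))$ is empty for $R\ge n_0$. For $C\le R<n_0$, it has probability at most $Ce^{-R/C}$. Hence $1+\operatorname{tr}D(I-D)\gtrsim n_0$. □
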